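\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\bR}{\mathbb R}
\newcommand{\cI}{\mathcal I}
\newcommand{\cN}{\mathcal N}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\wh}{\widehat}
\newcommand{\F}{\mathrm F}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{Drift estimation for discretely sampled SPDEs\\ with unknown noise covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\footnotesize\noindent
\begin{tabular}{l p{350pt}}
\hline\\[-.5em]
\textsc{Abstract}: & We estimate the drift coefficient of a fractional stochastic heat equation of order $2\beta$ in dimension $d$ from $N$ Fourier modes observed at $M$ equidistant times in $[0,T]$. The covariance operator of the noise is unknown. It need not commute with the Laplacian, and it may be degenerate. If $M/(N+TN^{2\beta/d})\to\infty$, we construct an estimator that satisfies a studentized central limit theorem uniformly over all covariances that excite every eigenfunction. Its standard error is asymptotically never larger than that of the continuous time MLE for known diagonal noise. For covariances comparable to a diagonal one, it attains the Fisher information of the continuous record with known covariance. The growth condition is necessary for any estimator to do so.\\[.5em]
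\textsc{Keywords:} & fractional stochastic heat equation, drift estimation, discrete sampling, correlated noise, degenerate noise, adaptive estimation.\\
\textsc{MSC2020:} & 60H15, 62M05, 62F12\\[.5em]
\hline
\end{tabular}}

\section{Introduction}

The spectral approach to inference for stochastic partial differential equations (SPDEs) takes as data the first $N$ Fourier modes of one trajectory; see \cite{HR95} and the survey \cite{Cia18}. It usually assumes that the noise is diagonal in the eigenbasis of the drift operator, with a prescribed spectrum. The modes of a linear equation are then independent, and their correct weights are known.

In this setting Cialenco, Delgado-Vences and Kim \cite{CDK} studied the equation with drift $-\theta(-\Delta)^\beta$ and noise covariance $\sigma^2(-\Delta)^{-\gamma}$, sampled at $M$ equidistant times in $[0,T]$. Their Theorem~4.5 states that the discretized maximum likelihood estimator (MLE) $\widetilde\theta$ satisfies
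\begin{equation}\label{eq:CDK}
\Upsilon\sqrt T N^{\frac\beta d+\frac12}(\widetilde\theta-\theta_0)\overset d\longrightarrow\cN(0,1)
\end{equation}
if $T^3N^{6\beta/d}/M^2\to0$, with the same constant $\Upsilon$ as under continuous observation.\footnote{We refer to the arXiv version. Its statement also lists $TN^{2\beta/d}/M\to0$ as an alternative, but the last estimate in its proof needs both quantities to vanish.} Douissi and Alshahrani \cite{DA24} obtained Wasserstein bounds for this estimator, with asymptotic normality when $T^3N^{6\beta/d+1}/M^2\to0$. Other estimators from discretely sampled independent modes appear in \cite{PR97,Kri20}. Sampling in the physical domain is treated in \cite{HT21} for white noise, and in \cite{TKU} for noise with an unknown damping exponent. Noise that does not commute with the Laplacian is allowed in \cite{ACP}, for local measurements in continuous time. The works \cite{BSV,PS25} estimate the noise covariance itself.

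\smallskip\noindent
\textbf{The purpose of this paper} is to obtain the accuracy \eqref{eq:CDK} with no knowledge of the noise covariance, with no independence between modes, and under sharp sampling conditions. Section~\ref{sec:setup} describes the model. The results are the following.
\begin{enumerate}[$\rhd$]
\item In Section~\ref{sec:cov} we estimate the covariance of the one-step innovations, with a relative error that vanishes in every direction when $N/M\to0$. Its condition number is unrestricted.
\item Section~\ref{sec:main} contains the main result, Theorem~\ref{th:main}. Assume that
\begin{equation}\label{eq:cond}
\frac{TN^{2\beta/d}}{M}\to0\qquad\text{and}\qquad\frac NM\to0 .
\end{equation}
We construct an estimator whose studentized error is asymptotically standard normal, \emph{uniformly over all noise covariances} that annihilate no eigenfunction. Its standard error is asymptotically at most the one in \eqref{eq:CDK}. For covariances comparable to a diagonal one it is efficient, and in the model of \cite{CDK} it satisfies \eqref{eq:CDK}. For $d=\beta=1$ and fixed $T$, condition \eqref{eq:cond} reads $M\gg N^2$, against $M\gg N^3$ in \cite{CDK} and $M\gg N^{7/2}$ in \cite{DA24}.
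\item In Section~\ref{sec:lower} we prove that both parts of \eqref{eq:cond} are necessary for this efficiency, whatever the estimator. If $2\beta>d$, we also find the minimax rate $\sqrt T\min\{N,(M/T)^{d/(2\beta)}\}^{\beta/d+1/2}$ for all designs with $N\to\infty$ and $M/T\to\infty$.
\end{enumerate}
The estimator is not the discretized MLE. It solves a martingale estimating equation whose weights come from a convex program that forces the equation to be monotone. Normalizing weights to obtain a Gaussian pivot is the idea of the Cauchy estimator of So and Shin \cite{SS99}. Choosing weights by a convex program is familiar from debiased regression \cite{JM14}. The main work here is to show that good weights exist for every covariance. The lemmas are proved in the Appendix.

\smallskip\noindent
\textbf{Open problems and future work.} As in the proofs of \cite{CDK}, the initial condition is zero. For degenerate noise we show that our estimator is at least as accurate as in the diagonal case, but we do not claim that it is efficient. We also do not know the minimax rate over all covariances when $2\beta<d$ and $N$ is much larger than $M$.

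\section{Setup of the problem and some auxiliary results}\label{sec:setup}

Let $\Delta$ be the Dirichlet Laplacian on a smooth bounded domain $G\subset\bR^d$. Let $(h_k)$ be an orthonormal basis of $L^2(G)$ with $-\Delta h_k=\lambda_k^2h_k$ and $0<\lambda_1\le\lambda_2\le\cdots$. By Weyl's law, $\lambda_k^2k^{-2/d}\to\varpi>0$. For a known $\beta>0$, consider
\begin{equation}\label{eq:SPDE}
dU(t)+\theta(-\Delta)^\beta U(t)\,dt=dW^Q(t),\qquad U(0)=0,
\end{equation}
where $W^Q$ is a possibly cylindrical Wiener process with covariance $Q$. We only use the first $N$ modes $u_k=(U,h_k)$, which form an $N$-dimensional Ornstein--Uhlenbeck process. Its noise covariance is $Q_N=((Qh_j,h_k))_{j,k\le N}$.

Let $\cQ$ be the set of bounded nonnegative self-adjoint operators $Q$ such that $Qh\ne0$ for every eigenfunction $h$ of $\Delta$. This only excludes the case where $(U,h)$ vanishes identically for some eigenfunction $h$. If the spectrum is simple, $\cQ$ contains operators of rank one. For $K\ge1$, put
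\[
\cQ_K=\{Q\in\cQ:\ D\preceq Q_N\preceq KD\text{ for some positive definite diagonal matrix }D\},
\]
where $\preceq$ is the order of quadratic forms. The covariance of \cite{CDK} lies in $\cQ_1$. The class $\cQ_K$ contains $(-\Delta)^{-\gamma/2}f(-\Delta)^{-\gamma/2}$ for every $\gamma\ge0$ and every measurable function $1\le f\le K$.

Fix $\Theta=[\theta_-,\theta_+]\subset(0,\infty)$ and a compact interval $\Theta_0$ of positive length in its interior. The true value $\theta_0$ lies in $\Theta_0$. Limits are taken along a sequence of triples $(N,M,T)$ with $N\to\infty$ and $\inf T>0$. The pair $(\theta_0,Q)$ may vary along the sequence, so all convergences are uniform in it. Constants $c,C>0$ never depend on $N,M,T,\theta_0$ or $Q$. We write $\|\cdot\|$ and $\|\cdot\|_\F$ for the operator and Frobenius norms. The notation $x\simeq y$ means $x/y\to1$, and $x\asymp y$ means $c\le x/y\le C$.

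The observations are $X_i=(u_1(iT/M),\dots,u_N(iT/M))^\top$ for $i=0,\dots,M$. Put
\[
b_k=\frac TM\lambda_k^{2\beta},\quad B=\operatorname{diag}(b_1,\dots,b_N),\quad \rho=\tr B,\quad \bar Q=\frac TMQ_N,\quad
\Sigma_t=\int_0^te^{-s\theta_0B}\bar Qe^{-s\theta_0B}\,ds,
\]
and write $\Gamma=\Sigma_1$ and $\Sigma=\Sigma_\infty$. Then $X_i\sim\cN(0,\Sigma_i)$, $\theta_0(B\Sigma+\Sigma B)=\bar Q$, and
\begin{equation}\label{eq:AR}
X_i=e^{-\theta_0B}X_{i-1}+\varepsilon_i,\qquad \varepsilon_i\text{ i.i.d. }\cN(0,\Gamma).
\end{equation}
For $Q\in\cQ$ and $t>0$, the matrix $\Sigma_t$ is invertible. Indeed, if $v^\top\Sigma_tv=0$, then $\bar Q$ annihilates the component of $v$ in each eigenspace of $B$, so $v=0$. We denote the residuals by
\[
e_i(\theta)=X_i-e^{-\theta B}X_{i-1}.
\]

The squared normalization in \eqref{eq:CDK} is asymptotically equal to
\[
\cI:=\frac{M\rho}{2\theta_0}\simeq\Upsilon^2TN^{\frac{2\beta}d+1},\qquad \Upsilon^2=\frac{\varpi^\beta}{(4\beta/d+2)\theta_0}.
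\]
By Weyl's law,
\begin{equation}\label{eq:orders}
b_N\asymp TN^{2\beta/d}/M,\qquad \rho\asymp Nb_N,\qquad \cI/N\asymp Mb_N\to\infty .
\end{equation}
If $Q_N$ is invertible, we also put
\begin{equation}\label{eq:IQ}
\cI(Q):=M\tr(\bar Q^{-1}B\Sigma B)=\frac M{\theta_0}\sum_{j,k\le N}(\bar Q^{-1})_{jk}\bar Q_{jk}\frac{b_jb_k}{b_j+b_k}.
\end{equation}

\begin{lemma}\label{lem:info}
If $Q\in\cQ_K$, then $\cI\le\cI(Q)\le K\cI$, and for $t\ge0$,
\begin{equation}\label{eq:transient}
0\le\frac{\cI(Q)}M-\tr(\bar Q^{-1}B\Sigma_tB)\le\frac K{2\theta_0}\sum_{k=1}^Nb_ke^{-2t\theta_0b_k}.
\end{equation}
\end{lemma}

The right side of \eqref{eq:transient} has integral $O(N)$ over $t\ge0$. If $b_N$ is bounded, its sum over $t=0,1,\dots$ is also $O(N)$. By Girsanov's theorem, the continuous record of $N$ modes with known $Q$ has Fisher information $\int_0^M\tr(\bar Q^{-1}B\Sigma_tB)\,dt\simeq\cI(Q)$. Thus $\cI(Q)$ is the benchmark for efficiency on $\cQ_K$.

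For a general $Q\in\cQ$ we work with
\[
L=\Sigma^{-1/2}B\Sigma^{1/2},\qquad S_u=e^{-uL}.
\]
The matrix $L$ has eigenvalues $b_k$, and $L+L^\top=\theta_0^{-1}\Sigma^{-1/2}\bar Q\Sigma^{-1/2}\succeq0$. In particular, $\|S_u\|\le1$ for $u\ge0$. The bounds in the next two lemmas do not depend on $Q$. The first lemma is related to the $L^2$ Markov inequality for exponential sums \cite{BEZ}. The second is a form of Tur\'an's lemma \cite{Tur}.

\begin{lemma}\label{lem:L}
For $\tau>0$, let $R=\tau(\tau I+L)^{-1}$. Then
\[
\|R\|\le1,\qquad\|LR\|\le\tau,\qquad\|LR\|_\F^2\le2\tau\rho,\qquad\int_0^\infty\|LS_u\|_\F^2\,du\le N\rho .
\]
\end{lemma}

\begin{lemma}\label{lem:Turan}
For every $t>0$, $\Sigma_{3t}\preceq729^N\,\Sigma_t$.
\end{lemma}

\section{Estimation of the innovation covariance}\label{sec:cov}

Assume that $N/M\to0$. Put $m=\lceil\sqrt{NM}\rceil$ and $n=M-m$, so that $N/m\to0$ and $n\simeq M$. Let
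\[
V(\theta)=\frac1m\sum_{i=1}^me_i(\theta)e_i(\theta)^\top .
\]
At $\theta=\theta_0$ this is a normalized form of the semigroup-adjusted realized covariation of \cite{BSV}. When $\Gamma$ is nearly singular, a very small error in $\theta$ can ruin the relative accuracy of $V(\theta)$. We therefore select a matrix that is almost minimal as a quadratic form. Let
\[
\Theta^*=\Big\{\theta\in\Theta:\det V(\theta)\le2^N\min_\Theta\det V\Big\}.
\]
Let $\check\theta$ be the smallest minimizer over $\Theta^*$ of
\begin{equation}\label{eq:crit}
\theta\longmapsto\max_{\vartheta\in\Theta^*}\lambda_{\max}\big(V(\vartheta)^{-1}V(\theta)\big),
\end{equation}
and put $\wh\Gamma=V(\check\theta)$. If $\min_\Theta\det V=0$, put $\wh\Gamma=I$.

For the analysis, let $\bar V(\theta)=\Gamma^{-1/2}V(\theta)\Gamma^{-1/2}$, $|v|_\theta=(v^\top\bar V(\theta)v)^{1/2}$ and $\psi(x)=x^2e^{1-x^2}$. By Markov's inequality, the event
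\[
\mathcal A=\Big\{\frac1m\sum_{i=1}^m|\Sigma_m^{-1/2}X_{i-1}|^2\le N^2\Big\}
\]
has probability at least $1-1/N$.

\begin{lemma}\label{lem:small}
Fix $\epsilon\in(0,1)$. For large $N$, every unit vector $v$ and every $0<x\le1-\epsilon$,
\[
\bP\Big(\mathcal A\cap\big\{\min_{\theta\in\Theta}|v|_\theta\le x\big\}\Big)\le C^N\sqrt m\;x^{-1}\,\psi\big((1+\epsilon)x\big)^{m/4}.
\]
\end{lemma}

\begin{theorem}\label{th:cov}
If $N/M\to0$, then $\|\Gamma^{-1/2}\wh\Gamma\,\Gamma^{-1/2}-I\|\to0$ in probability, uniformly on $\Theta_0\times\cQ$.
\end{theorem}

\begin{proof}
Fix $\epsilon\in(0,1/20)$. Let $\omega_N$ be the volume of the unit ball in $\bR^N$, and let $\mathcal V$ be the volume of
\[
\big\{v\in\bR^N:\ |v|\ge1,\ \min_{\theta\in\Theta}|v|_\theta\le1-\epsilon\big\}.
\]
By Lemma~\ref{lem:small} and polar coordinates,
\begin{equation}\label{eq:vol}
\E[\mathcal V1_{\mathcal A}]\le\omega_NC^N\sqrt m\int_1^\infty r^N\psi\big((1-\epsilon^2)/r\big)^{m/4}dr\le\omega_NC^Ne^{-cm}.
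\end{equation}
For the last step, bound the power $(N+2)/2$ of $\psi$ using $\psi\le e/r^2$, and the remaining power using $\psi\le\psi(1-\epsilon^2)<1$.

Suppose that $\det\bar V(\theta)\le4^N$ and $|v_1|_\theta\le1-2\epsilon$ for some $\theta\in\Theta$ and some unit vector $v_1$. Then the above set contains the half-ellipsoid $\{v_1+w:\ w^\top v_1\ge0,\ |w|_\theta\le\epsilon\}$. Hence $\mathcal V\ge\frac12\omega_N(\epsilon/2)^N$; the volume is infinite if $\bar V(\theta)$ is singular. Since $N/m\to0$, Markov's inequality and \eqref{eq:vol} show that, with probability tending to one,
\begin{equation}\label{eq:impl}
\det\bar V(\theta)\le4^N\ \Longrightarrow\ \bar V(\theta)\succeq(1-4\epsilon)I\qquad\text{for all }\theta\in\Theta .
\end{equation}
Also $\bar V(\theta_0)\preceq(1+\epsilon)I$ with probability tending to one, by (F2) in Section~\ref{sec:facts}.

Assume that both properties hold. Every $\theta\in\Theta^*$ has $\det\bar V(\theta)\le2^N(1+\epsilon)^N$, so \eqref{eq:impl} applies to it. Hence $\min_\Theta\det\bar V\ge(1-4\epsilon)^N$, and $\theta_0\in\Theta^*$ because $1+\epsilon\le2(1-4\epsilon)$. The criterion \eqref{eq:crit} is at most $(1+\epsilon)/(1-4\epsilon)$ at $\theta_0$, and therefore at $\check\theta$. Taking $\vartheta=\theta_0$ in it gives
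\[
(1-4\epsilon)I\preceq\bar V(\check\theta)\preceq\frac{(1+\epsilon)^2}{1-4\epsilon}I .
\]
Since $\epsilon$ is arbitrary, the theorem follows.
\end{proof}

\section{Asymptotic properties of the drift estimator}\label{sec:main}

In this section $i$ runs over $m+1,\dots,M$. For $v\in\bR^N$, define
\[
g_{i,v}(\theta)=\partial_\theta\,v^\top e_i(\theta)=v^\top Be^{-\theta B}X_{i-1},\qquad
\mathcal C_i=\Big\{v:\ \max_\Theta|g_{i,v}'|\le\sqrt N\,\min_\Theta g_{i,v}\Big\}.
\]
The set $\mathcal C_i$ is a closed convex cone. Consider the convex program
\begin{equation}\label{eq:prog}
s_i=\max\Big\{\min_\Theta g_{i,v}:\ v\in\mathcal C_i,\ v^\top\wh\Gamma v\le1\Big\}\ge0 .
\end{equation}
If $s_i>0$, homogeneity and the strict convexity of the ellipsoid show that the maximizer $v_i$ is unique and that $v_i^\top\wh\Gamma v_i=1$. If $s_i=0$, put $v_i=0$. In both cases $v_i$ is a function of $X_0,\dots,X_{i-1}$. The estimating function
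\[
\Psi(\theta)=\sum_{i=m+1}^Mv_i^\top e_i(\theta)
\]
satisfies, by construction,
\begin{equation}\label{eq:mono}
\Psi'\ge\sum_is_i\quad\text{and}\quad|\Psi''|\le\sqrt N\,\Psi'\qquad\text{on }\Theta .
\end{equation}
We define $\wh\theta$ as the smallest minimizer of $|\Psi|$ on $\Theta$, and we put $\wh\cI=\Psi'(\wh\theta)^2/n$. Neither statistic uses any information about $Q$.

The next lemma provides good feasible points for \eqref{eq:prog}. They depend on $(\theta_0,Q)$ and are used only in the proof.

\begin{lemma}\label{lem:key}
Assume that $b_N$ is bounded and $N/M\to0$. There are numbers $\alpha_N\in[c,1]$, with $\alpha_N\to1$ if $b_N\to0$, and random vectors $w_i$ with the following property. For each $\epsilon\in(0,1)$, with probability tending to one uniformly on $\Theta_0\times\cQ$:
\begin{enumerate}[(a)]
\item at least $(1-\epsilon)n$ indices $i$ satisfy $w_i\in\mathcal C_i$ and $\min_\Theta g_{i,w_i}\ge(1-\epsilon)\alpha_N\rho$;
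\item $\sum_iw_i^\top\Gamma w_i\le(1+\epsilon)\,2\theta_0n\rho$.
\end{enumerate}
\end{lemma}

Let $\Phi$ be the standard normal distribution function.

\begin{theorem}\label{th:main}
Let $\beta>0$ and $d\ge1$. Assume that $N/M\to0$ and that $TN^{2\beta/d}/M$ is bounded.
\begin{enumerate}[(i)]
\item There is $c_0>0$ such that, uniformly in $(\theta_0,Q)\in\Theta_0\times\cQ$,
\begin{equation}\label{eq:CLT}
\sup_{x\in\bR}\Big|\bP\Big(\wh\cI^{1/2}(\wh\theta-\theta_0)\le x\Big)-\Phi(x)\Big|\to0
\qquad\text{and}\qquad\bP\big(\wh\cI\ge c_0\,\cI\big)\to1 .
\end{equation}
\item Under \eqref{eq:cond}, every $c_0<1$ can be taken in \eqref{eq:CLT}.
\item Under \eqref{eq:cond}, for each $K\ge1$ and uniformly on $\Theta_0\times\cQ_K$, we have $\wh\cI/\cI(Q)\to1$ in probability and
\[
\sqrt{\cI(Q)}\,(\wh\theta-\theta_0)\overset d\longrightarrow\cN(0,1).
\]
In particular, $\wh\theta$ satisfies \eqref{eq:CDK} for every diagonal $Q\in\cQ$.
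\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: the slope of $\Psi$.} Fix $\epsilon\in(0,1)$, and let $\mathcal E$ be the event $(1+\epsilon)^{-1}\Gamma\preceq\wh\Gamma\preceq(1+\epsilon)\Gamma$. It depends only on $X_0,\dots,X_m$, and $\bP(\mathcal E)\to1$ by Theorem~\ref{th:cov}. Let $\mathcal J$ be the set of indices in Lemma~\ref{lem:key}(a), and put $q_i=w_i^\top\Gamma w_i$. On $\mathcal E$, the vector $w_i/\sqrt{(1+\epsilon)q_i}$ is feasible in \eqref{eq:prog} for $i\in\mathcal J$. Jensen's inequality gives
\[
\sum_is_i\ge\frac{(1-\epsilon)\alpha_N\rho}{\sqrt{1+\epsilon}}\sum_{i\in\mathcal J}q_i^{-1/2}
\ge\frac{(1-\epsilon)\alpha_N\rho}{\sqrt{1+\epsilon}}\cdot\frac{|\mathcal J|^{3/2}}{(\sum_iq_i)^{1/2}} .
\]
Hence, with probability tending to one,
\begin{equation}\label{eq:slope}
\#\{i:v_i=0\}\le\epsilon n,\qquad
\frac1n\Big(\sum_is_i\Big)^2\ge\frac{(1-\epsilon)^5}{(1+\epsilon)^2}\,\alpha_N^2\,\frac nM\,\cI .
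\end{equation}
Together with \eqref{eq:mono}, this proves the lower bounds on $\wh\cI$ in (i) and (ii).

\emph{Step 2: asymptotic normality.} Put $\sigma_i=(v_i^\top\Gamma v_i)^{1/2}$. Let $\eta_i=v_i^\top\varepsilon_i/\sigma_i$ if $v_i\ne0$, and let $\eta_i$ be the first coordinate of $\Gamma^{-1/2}\varepsilon_i$ otherwise. Given the past, each $\eta_i$ is standard normal, so $n^{-1/2}\sum_i\eta_i\sim\cN(0,1)$. Moreover, $\Psi(\theta_0)=\sum_i\sigma_i\eta_i$, and
\[
\frac1n\E\Big[1_{\mathcal E}\Big(\Psi(\theta_0)-\sum_i\eta_i\Big)^2\Big]=\frac1n\E\Big[1_{\mathcal E}\sum_i(\sigma_i-1)^2\Big]\le\epsilon^2+\epsilon+o(1)
\]
by \eqref{eq:slope}. Since $\epsilon$ is arbitrary, $n^{-1/2}\Psi(\theta_0)\overset d\to\cN(0,1)$.

By \eqref{eq:slope} and \eqref{eq:orders}, $\delta:=|\Psi(\theta_0)|/\Psi'(\theta_0)=O_\bP(\cI^{-1/2})=o_\bP(N^{-1/2})$. By \eqref{eq:mono}, $\log\Psi'$ is $\sqrt N$-Lipschitz on $\Theta$. Thus, with probability tending to one, $[\theta_0-2\delta,\theta_0+2\delta]$ lies in $\Theta$ and $\Psi'\ge\Psi'(\theta_0)/2$ on it. The strictly increasing function $\Psi$ then has its zero $\wh\theta$ in this interval. For some $\theta'$ between $\theta_0$ and $\wh\theta$,
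\[
\wh\cI^{1/2}(\wh\theta-\theta_0)=-\frac{\Psi'(\wh\theta)}{\Psi'(\theta')}\cdot\frac{\Psi(\theta_0)}{\sqrt n},\qquad
\Big|\log\frac{\Psi'(\wh\theta)}{\Psi'(\theta')}\Big|\le2\sqrt N\delta=o_\bP(1).
\]
This proves (i) and (ii).

\emph{Step 3: efficiency.} Let $Q\in\cQ_K$ and $b_N\to0$. Replacing $(X_i,\wh\Gamma)$ by $(DX_i,D\wh\Gamma D)$, with $D$ positive and diagonal, does not change $\Psi$. So we may assume that $I\preceq\bar Q\preceq KI$. From the definition of $\Gamma$,
\begin{equation}\label{eq:GQ}
\|\Gamma-\bar Q\|\le2\theta_0b_N\|\bar Q\|,
\end{equation}
and hence $\|\wh\Gamma-\bar Q\|\to0$ in probability. Put $z_i=BX_{i-1}$, which is almost surely nonzero. If $\|\wh\Gamma-\bar Q\|\le1/2$, then
\[
|g_{i,v}(\theta)-v^\top z_i|+|g'_{i,v}(\theta)|\le Cb_N|\wh\Gamma^{-1/2}z_i|\qquad\text{for }\theta\in\Theta,\ v^\top\wh\Gamma v\le1 .
\]
The maximum of $v^\top z_i$ on the ellipsoid is $|\wh\Gamma^{-1/2}z_i|$. The last display shows that its maximizer belongs to $\mathcal C_i$ for large $N$. Consequently, uniformly in $i$ and $\theta\in\Theta$,
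\[
g_{i,v_i}(\theta)=(1+o_\bP(1))\sqrt{Y_i},\qquad Y_i:=|\bar Q^{-1/2}z_i|^2 .
\]
Since $B\Sigma B\preceq KB/(2\theta_0)$, we have $\Var Y_i\le CNb_N^2$. With \eqref{eq:transient} and \eqref{eq:orders}, this gives
\[
\sum_i\E\big|Y_i-\cI(Q)/M\big|\le C(M\sqrt Nb_N+N)=o(\cI).
\]
As $|\sqrt x-1|\le|x-1|$, it follows that $\Psi'(\wh\theta)$ and $\sum_is_i$ both equal $(1+o_\bP(1))\,n\sqrt{\cI(Q)/M}$. Thus $\wh\cI/\cI(Q)\to1$ in probability, and (iii) follows from (i).
\end{proof}

\begin{remark}[Coarse grids]\label{rem:coarse}
Let $N_*=\#\{k\le N:b_k\le1\}$. If $M/T\to\infty$, then $N_*\to\infty$ and $N_*\asymp\min\{N,(M/T)^{d/(2\beta)}\}$. Suppose also that $N_*/M\to0$, which is automatic when $2\beta>d$. Theorem~\ref{th:main}(i), applied to the first $N_*$ modes, gives a studentized central limit theorem and an error $O_\bP\big((TN_*^{2\beta/d+1})^{-1/2}\big)$, uniformly on $\Theta_0\times\cQ$. This rate is minimax by Theorem~\ref{th:lower}(i).
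\end{remark}

\begin{remark}[Diagonal noise]
If $Q$ is known to be diagonal, with unknown eigenvalues, then $b_N\to0$ alone suffices for \eqref{eq:CDK}. This covers every design allowed in \cite{CDK}. Take $m=\lceil\sqrt M\rceil$, and let $\wh\Gamma$ be the diagonal part of $m^{-1}\sum_{i\le m}(X_i-X_{i-1})(X_i-X_{i-1})^\top$.

By \eqref{eq:AR}, the first $m$ increments of mode $k$, divided by $\Gamma_{kk}^{1/2}$, form a vector $\zeta-A\zeta$. Here $\zeta\sim\cN(0,I_m)$ and $A_{ij}=(1-e^{-\theta_0b_k})e^{-(i-j-1)\theta_0b_k}1_{j<i}$, so $\|A\|\le1$ and $\|A\|_\F^2\le m\theta_0b_N$. Since $\log N=o(m)$, (F2) and a union bound give the conclusion of Theorem~\ref{th:cov}. Step~3 then supplies the bounds \eqref{eq:slope} needed in Step~2, with $\alpha_N=1$. Neither step uses $N/M\to0$.
\end{remark}

\section{Necessity of the sampling conditions}\label{sec:lower}

Parts (i) and (ii) below follow from the van Trees inequality \cite{GL95} and the Fisher information of a sampled Ornstein--Uhlenbeck process; compare \cite{HT21}. Part (iii) shows that unknown correlations require many more sampling times than modes.

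\begin{theorem}\label{th:lower}
Let $\bar\theta$ be any sequence of estimators based on $X_0,\dots,X_M$.
\begin{enumerate}[(i)]
\item If $N_*\to\infty$, then $(TN_*^{2\beta/d+1})^{1/2}(\bar\theta-\theta_0)$ does not tend to zero in probability uniformly on $\Theta_0\times\cQ_1$.
\item Fix a diagonal $Q\in\cQ$. If $\sqrt\cI(\bar\theta-\theta_0)\overset d\to\cN(0,1)$ uniformly on $\Theta_0$, then $TN^{2\beta/d}/M\to0$.
\item Fix $K>1$. If $\sqrt{\cI(Q)}(\bar\theta-\theta_0)\overset d\to\cN(0,1)$ uniformly on $\Theta_0\times\cQ_K$, then \eqref{eq:cond} holds.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\theta_1$ be the midpoint of $\Theta_0$. In this proof $\cI$ is evaluated at $\theta_1$. Give the parameter $\theta$ the density $p(\theta)=\delta^{-1}\cos^2(\pi(\theta-\theta_1)/(2\delta))$ on $[\theta_1-\delta,\theta_1+\delta]$, where $\delta\to0$. Its Fisher information is $\pi^2/\delta^2$. Let $\phi$ be the projection of $\bar\theta$ on this interval, minus $\theta$. Then $|\phi|\le\min(|\bar\theta-\theta|,2\delta)$. In each Gaussian model below, let $Z$ be the score for $\theta$. Integration by parts gives $\E[\phi(Z+p'/p)]=1$, and so
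\begin{equation}\label{eq:vT}
\E[\phi Z]\ge1-\frac\pi\delta\|\phi\|_{L^2},\qquad\|\phi\|_{L^2}\Big(\|Z\|_{L^2}+\frac\pi\delta\Big)\ge1 .
\end{equation}

(i) For each $\theta$, choose a diagonal $Q$ for which $\Gamma=I$. Then
\[
\E_\theta Z^2\le M\sum_{k\le N}\frac{b_k^2}{e^{2\theta b_k}-1}\le CTN_*^{2\beta/d+1}.
\]
To see the second inequality, bound the terms with $k\le N_*$ by $b_k/(2\theta)$. If $N_*<N$, then $b_k\asymp(k/N_*)^{2\beta/d}$ and $M\asymp TN_*^{2\beta/d}$, and the other terms sum to $O(N_*)$. Take $\delta^{-2}=TN_*^{2\beta/d+1}$. Then \eqref{eq:vT} gives $\|\phi\|_{L^2}\ge c\delta$. Since $|\phi|\le2\delta$, this proves (i).

(ii) Put $x_k=2\theta b_k$ and $y(x)=x/(e^x-1)$. In one transition of mode $k$, the conditional mean contributes at most $x_ky(x_k)/(4\theta^2)$ to the information. The conditional variance contributes $(1-y(x_k))^2/(2\theta^2)$. Hence
\[
\E_\theta Z^2\le\frac M{2\theta}\sum_{k\le N}b_kf(x_k),\qquad f(x)=y(x)+\frac{2(1-y(x))^2}x .
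\]
Since $1-x/2<y(x)<1$, we have $f<1$ on $(0,\infty)$. Also $f(x)\to0$ as $x\to\infty$. Suppose that $b_N\ge c$ along a subsequence. The modes $k\ge N/2$ carry at least half of $\rho$, and their $x_k$ are bounded away from zero. Thus $\E Z^2\le(1-c')\cI$ for some $c'>0$ and large $N$. Take $\delta=a\cI^{-1/2}$ with $a$ fixed. The hypothesis and the bound on $|\phi|$ give $\cI\,\E\phi^2\le1+o(1)$. Then \eqref{eq:vT} yields $\sqrt{1-c'}+\pi/a\ge1$, which is false for large $a$.

(iii) By (ii), $b_N\to0$. Suppose that $M\le CN$ along a subsequence, and again take $\delta=a\cI^{-1/2}$. The constants below do not depend on $a$. We show that an efficient estimator must reproduce the score, and then that the data do not determine the score.

Fix $\epsilon\in(0,1/2)$ with $(1+\epsilon)/(1-\epsilon)<K$. Let $\mathcal P$ be the set of symmetric matrices $P$ with $\|P-I\|\le\epsilon$. For any positive definite $P$, consider the autoregression \eqref{eq:AR} with parameter $\theta$ and $\Gamma=P^{-1}$. By \eqref{eq:GQ}, the linear map $\bar Q\mapsto\Gamma$ on symmetric matrices is within $Cb_N$ of the identity. So for large $N$ and $P\in\mathcal P$, this autoregression arises from \eqref{eq:SPDE} with some $Q\in\cQ_K$, and $\|\bar Q-P^{-1}\|\le Cb_N$. Writing $e_i=e_i(\theta)$ and $z_i=Be^{-\theta B}X_{i-1}$, the score is
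\[
Z=-\tr(PY),\qquad Y=\frac12\sum_{i=1}^M(e_iz_i^\top+z_ie_i^\top).
\]
Put
\[
J(P)=\frac M{\theta_1}\sum_{j,k}P_{jk}(P^{-1})_{jk}\frac{b_jb_k}{b_j+b_k}.
\]
For symmetric matrices with spectrum in $[1/4,4]$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:Lip}
|J(P)-J(P')|\le CMNb_N\|P-P'\|\le C\cI\,\|P-P'\|.
\end{equation}
Thus $\cI(Q)=J(P)+o(\cI)$ uniformly on $\mathcal P$, by \eqref{eq:IQ}. Since $\|e^{-\theta B}Pe^{-\theta B}-\bar Q^{-1}\|\le Cb_N$, Lemma~\ref{lem:info} gives
\[
\E[Z^2\mid P]=\sum_i\E[z_i^\top Pz_i\mid P]=J(P)+o(\cI),\qquad J(P)\asymp\cI .
\]
The hypothesis gives $J(P)\,\E[\phi^2\mid P]\le1+o(1)$. Expanding the square and using \eqref{eq:vT}, we obtain
\begin{equation}\label{eq:score}
\sup_{P\in\mathcal P}\E\big[(Z-J(P)\phi)^2\mid P\big]\le(C/a+o(1))\,\cI .
\end{equation}

Now let $P=\nu^{-1}\Xi^\top\Xi$, where $\Xi$ is a $\nu\times N$ standard Gaussian matrix independent of $\theta$. Take $\nu$ to be a large fixed integer multiple of $N$, so that $\bP(P\in\mathcal P)\to1$ by (F2). By \eqref{eq:Lip}, the function $\Xi\mapsto J(P)/\cI$ is $C\nu^{-1/2}$-Lipschitz on $\{P\in\mathcal P\}$. Extend it to all $\Xi$ with the same constant and apply (F2). This gives deterministic numbers $\bar J$ with $J(P)-\bar J=o_\bP(\cI)$. As $|\phi|\le2a\cI^{-1/2}$, \eqref{eq:score} implies that for each $r>0$,
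\begin{equation}\label{eq:upper}
\limsup\,\bP\big((Z-\bar J\phi)^2\ge r\cI\big)\le\frac C{ar}.
\end{equation}

On the other hand, the Wishart prior is conjugate. Given $\theta$ and $X=(X_0,\dots,X_M)$, the matrix $P$ has the law of $\sum_{l=1}^{\nu+M}\zeta_l\zeta_l^\top$, where the $\zeta_l$ are independent $\cN(0,A)$ and $A=(\nu I+\sum_ie_ie_i^\top)^{-1}$. Both $Y$ and $\phi$ are functions of $(\theta,X)$. Therefore
\[
\Var(Z-\bar J\phi\mid\theta,X)=2(\nu+M)\|A^{1/2}YA^{1/2}\|_\F^2\ge2\nu\|A^{-1}\|^{-2}\|Y\|_\F^2 .
\]
Since $M\le CN$, (F2) gives $\|A^{-1}\|\le CN$ with probability tending to one. The summands of $Y$ are martingale differences, so for $P\in\mathcal P$,
\[
\E\big[\|Y\|_\F^2\mid\theta,P\big]\ge\frac12\tr(P^{-1})\sum_i\E\big[|z_i|^2\mid\theta,P\big]\ge cN\cI .
\]
By (F4), $\|Y\|_\F^2\ge cN\cI$ with probability bounded away from zero. Hence the conditional variance above is at least $c\cI$ with probability bounded away from zero. Apply (F4) again, conditionally on $(\theta,X)$, to $(Z-\bar J\phi)^2$. We get
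\[
\liminf\,\bP\big((Z-\bar J\phi)^2\ge c\cI\big)\ge c,
\]
which contradicts \eqref{eq:upper} for large $a$. Thus $N/M\to0$.
\end{proof}

\appendix
\section{Proofs of technical lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:info}]
The quantities involved do not change when the modes are rescaled, so assume that $I\preceq\bar Q\preceq KI$. Then $0\preceq\Sigma-\Sigma_t\preceq K(2\theta_0B)^{-1}e^{-2t\theta_0B}$, which gives \eqref{eq:transient}. The case $t=0$ is $\cI(Q)\le K\cI$. Finally, $\tr(\Sigma^{-1}\bar Q)=2\theta_0\rho$, and so
\[
\rho^2\le\|\bar Q^{-1/2}B\Sigma^{1/2}\|_\F^2\,\|\Sigma^{-1/2}\bar Q^{1/2}\|_\F^2=\frac{\cI(Q)}M\,2\theta_0\rho .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:L}]
The eigenvalues of $L$ are real, so we may assume that $L$ is upper triangular with diagonal $(b_k)$. Since $L+L^\top\succeq0$,
\[
\tau^2|x|^2=|(\tau I+L)Rx|^2\ge\tau^2|Rx|^2+|LRx|^2 .
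\]
This gives the first two bounds. Summing over an orthonormal basis gives
\[
\|LR\|_\F^2\le\tau^2(N-\|R\|_\F^2)\le\tau^2\sum_k\Big(1-\frac{\tau^2}{(\tau+b_k)^2}\Big)\le2\tau\rho .
\]
For $\omega\in\bR$, let $H=(\mathrm i\omega I+L)^{-1}$ and $p_k=b_k/(b_k^2+\omega^2)$. The matrix $H+H^*=H(L+L^\top)H^*$ is nonnegative and has diagonal $(2p_k)$. As $H$ is upper triangular, $|H_{jk}|^2\le4p_jp_k$ for $j<k$. Using $LH=I-\mathrm i\omega H$ and $\omega^2p_j\le b_j$, we get
\[
\|LH\|_\F^2\le\sum_kb_kp_k+2\omega^2\sum_{j\ne k}p_jp_k\le2\rho\sum_kp_k .
\]
Since $\int_\bR p_k\,d\omega=\pi$, Plancherel's theorem gives $\int_0^\infty\|LS_u\|_\F^2du=\frac1{2\pi}\int_\bR\|LH\|_\F^2d\omega\le N\rho$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:Turan}]
Let $f(s)=\bar Q^{1/2}e^{-s\theta_0B}v$, so that $v^\top\Sigma_tv=\|f\|^2_{L^2(0,t)}$. Put $\delta=t/N$ and $z_k=e^{-\theta_0b_k\delta}\in(0,1]$. Newton's interpolation polynomial for $z^j$ at these nodes is
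\[
\sum_{l<N}d_l\prod_{k\le l}(z-z_k)=\sum_{l<N}a_lz^l,
\]
where the divided differences satisfy $0\le d_l\le\binom jl$. Hence $\sum_l|a_l|\le\sum_l\binom jl2^l\le3^j$. Since $f(s+j\delta)=\sum_{l<N}a_lf(s+l\delta)$, it follows that $\|f\|_{L^2(j\delta,(j+1)\delta)}\le3^j\|f\|_{L^2(0,t)}$. Square this and sum over $0\le j<3N$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:small}]
Put $y(\theta)=\Sigma_m^{1/2}(e^{-\theta_0B}-e^{-\theta B})\Gamma^{-1/2}v$. Then $|v|_\theta^2=m^{-1}\sum_{i\le m}Y_i^2$, where
\[
Y_i=v^\top\Gamma^{-1/2}\varepsilon_i+y(\theta)^\top\Sigma_m^{-1/2}X_{i-1}.
\]
First fix $\theta$, and put $x'=(1+\epsilon)x<1$. Given the past, $Y_i$ is Gaussian with variance one. So the conditional expectation of $e^{-sY_i^2}$ is at most $(1+2s)^{-1/2}$ for $s>0$. Chernoff's bound gives
\begin{equation}\label{eq:sb1}
\bP(|v|_\theta\le x')\le\psi(x')^{m/2}.
\end{equation}
Next let $l=\lfloor m/2\rfloor$, so that $m\le3(l-1)$ for large $m$. The variance of $Y_l$ and the conditional variance of $Y_{2l}$ given $X_0,\dots,X_l$ both equal
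\[
1+y(\theta)^\top\Sigma_m^{-1/2}\Sigma_{l-1}\Sigma_m^{-1/2}y(\theta)\ge729^{-N}(1+|y(\theta)|^2),
\]
by Lemma~\ref{lem:Turan}. If $|v|_\theta\le1$, then $|Y_l|\le\sqrt m$ and $|Y_{2l}|\le\sqrt m$. Therefore
\begin{equation}\label{eq:sb2}
\bP(|v|_\theta\le x')\le\frac{729^Nm}{1+|y(\theta)|^2}.
\end{equation}

We now cover the curve $y$. Each coordinate of $y'$ is a real exponential sum with at most $N$ terms. By Rolle's theorem, it vanishes identically or has at most $N-1$ zeros. So $\Theta$ splits into at most $N^2$ intervals on which all coordinates of $y$ are monotone. On each of them, the condition $\max_k|y_k|\le2^j$ defines an arc of length at most $2N2^j$.

Let $\Theta^{(0)}=\{\theta\in\Theta:|y(\theta)|\le1\}$, and let $\Theta^{(j)}=\{\theta\in\Theta:2^{j-1}<|y(\theta)|\le2^j\}$ for $j\ge1$. Put $\delta=\epsilon x/N$. By the preceding paragraph, $\Theta^{(j)}$ contains at most $3N^32^j/\delta$ points whose images form a $\delta$-net of $y(\Theta^{(j)})$. On $\mathcal A$,
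\[
\big||v|_\theta-|v|_\vartheta\big|\le N|y(\theta)-y(\vartheta)|.
\]
So the event in the lemma implies $|v|_\vartheta\le x'$ at some net point $\vartheta$. By \eqref{eq:sb1} and \eqref{eq:sb2}, its probability is at most
\[
\frac{3N^4}{\epsilon x}\sum_{j\ge0}2^j\min\big\{\psi(x')^{m/2},\ C^Nm\,4^{-j}\big\}.
\]
The claim follows from $\sum_{j\ge0}\min(2^jp,2^{-j}q)\le4\sqrt{pq}$ for $p,q>0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Put $\tau=\big((b_N+N/M)\min(1,\rho)\big)^{1/2}$. By \eqref{eq:orders}, $b_N/\rho\to0$ and $N/(M\rho)\to0$. Hence
\begin{equation}\label{eq:tau}
\tau\le C,\qquad\frac\tau\rho\to0,\qquad\frac N{M\tau}\to0,\qquad\frac{b_N}\tau\le C,
\end{equation}
and $b_N/\tau\to0$ if $b_N\to0$. So $\alpha_N=e^{-\theta_+b_N}(1+b_N/\tau)^{-2}$ has the stated properties.

Let $R$ be as in Lemma~\ref{lem:L}, and put $\Pi_l=S_{l\theta_0}$. The vector $\xi_l=\Sigma^{-1/2}X_l$ has covariance $I-\Pi_l\Pi_l^\top\preceq I$. Define
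\[
w_i=\Sigma^{-1/2}(R^2)^\top\xi_{i-1}.
\]
Writing $g_i=g_{i,w_i}$, we have
\[
g_i(\theta)=\xi_{i-1}^\top A_\theta\xi_{i-1},\qquad A_\theta=R^2LS_\theta,\qquad\partial_\theta A_\theta=-(LR)S_\theta(LR).
\]

\emph{Fluctuations of $g_i$.} For all $\theta\in\Theta$, $|g_i'(\theta)|\le|(LR)^\top\xi_{i-1}|\,|LR\xi_{i-1}|$. By Lemma~\ref{lem:L},
\begin{equation}\label{eq:k1}
\E\max_\Theta|g_i'|\le2\tau\rho .
\end{equation}
The same lemma and (F1) give $\Var g_i(\theta)\le4\tau\rho$ and $\Var g_i'(\theta)\le4\tau^3\rho$. Using $\max_\Theta|f|\le C\int_\Theta(|f|+|f'|)$, we obtain
\begin{equation}\label{eq:k2}
\E\max_\Theta|g_i-\E g_i|\le C\sqrt{\tau\rho}=o(\rho).
\end{equation}

\emph{The mean of $g_i$.} We have $\E g_i(\theta)=\tr A_\theta-d_{i-1}(\theta)$, where $d_l(\theta)=\tr(\Pi_l^\top A_\theta\Pi_l)$. The first term does not depend on $Q$:
\begin{equation}\label{eq:k3}
\tr A_\theta=\sum_k\frac{\tau^2b_ke^{-\theta b_k}}{(\tau+b_k)^2}\ge\alpha_N\rho .
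\end{equation}
The term $d_l$ comes from the zero initial condition. To bound it, let $q(u)=\tau^2ue^{-\tau u}$, so that $R^2=\int_0^\infty q(u)S_u\,du$. Integration by parts and $\int_0^\infty q'=0$ give
\[
A_\theta=\int_0^\infty q'(u)(S_{u+\theta}-I)\,du .
\]
The function $\varphi(s)=\|S_s\|_\F^2$ is nonincreasing, with values in $[0,N]$. By polarization,
\[
2\tr\big(\Pi_l^\top(I-S_s)\Pi_l\big)=\varphi(l\theta_0)-\varphi(l\theta_0+s)+\|(I-S_s)\Pi_l\|_\F^2 .
\]
This lies between $0$ and
\[
D_l(s):=\varphi(l\theta_0)-\varphi(l\theta_0+s)+s^2\|L\Pi_l\|_\F^2,
\]
which is nondecreasing in $s$. By telescoping, $\sum_{l\ge1}(\varphi(l\theta_0)-\varphi(l\theta_0+s))\le\lceil s/\theta_0\rceil N$. Since $u\mapsto\|LS_u\|_\F$ is nonincreasing, Lemma~\ref{lem:L} gives $\sum_{l\ge1}\|L\Pi_l\|_\F^2\le N\rho/\theta_0$. Finally, $\int_0^\infty|q'(u)|(1+u)^jdu\le C\tau^{1-j}$ for $j=1,2$. Therefore, by \eqref{eq:tau},
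\begin{equation}\label{eq:k4}
\sum_{l\ge1}\max_\Theta|d_l|\le\int_0^\infty|q'(u)|\sum_{l\ge1}D_l(u+\theta_+)\,du\le C\Big(N+\frac{N\rho}\tau\Big)=o(n\rho).
\end{equation}

\emph{Proof of (a).} By \eqref{eq:k2}--\eqref{eq:k4} and Markov's inequality, the expected number of indices with $\min_\Theta g_i<(1-\epsilon)\alpha_N\rho$ is $o(n)$. By \eqref{eq:k1}, the expected number with $\max_\Theta|g_i'|>\sqrt N(1-\epsilon)\alpha_N\rho$ is $O(n/\sqrt N)$. All other indices have both properties in (a). One more use of Markov's inequality proves (a).

\emph{Proof of (b).} We have $w_i^\top\Gamma w_i=\xi_{i-1}^\top H\xi_{i-1}$, where $H=R^2(I-\Pi_1\Pi_1^\top)(R^2)^\top\succeq0$. The squared Frobenius norm of a matrix is at least the sum of the squared moduli of its eigenvalues. Hence
\[
\tr H\le N-\|\Pi_1\|_\F^2\le\sum_k(1-e^{-2\theta_0b_k})\le2\theta_0\rho .
\]
Let $\zeta\sim\cN(0,I)$ be independent of the data. The sequence $\bar\xi_l=\xi_l+\Pi_l\zeta$ is stationary, with $\E\bar\xi_{j+l}\bar\xi_j^\top=\Pi_l$. The covariance of $\bar\xi_j^\top H\bar\xi_j$ and $\bar\xi_{j+l}^\top H\bar\xi_{j+l}$ is $2\tr(H\Pi_lH\Pi_l^\top)\ge0$. As $R$ commutes with $\Pi_l$, telescoping gives
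\[
\sum_{l\ge0}\Pi_lH\Pi_l^\top=R^2(R^2)^\top\preceq I .
\]
So $\sum_i\bar\xi_{i-1}^\top H\bar\xi_{i-1}$ has mean at most $2\theta_0n\rho$ and variance at most $4n\tr H\le8\theta_0n\rho$. Since $n\rho\to\infty$, Chebyshev's inequality proves (b) with $\bar\xi$ in place of $\xi$. The inequality in (b) defines a symmetric convex set of sequences. By (F3), it holds for $\xi$ with at least the same probability.
\end{proof}

\subsection{Auxiliary results}\label{sec:facts}

The following standard facts about Gaussian vectors were used above.
\begin{enumerate}[(F1)]
\item If $\xi$ is centered Gaussian with covariance $\preceq I$, then $\Var(\xi^\top A\xi)\le2\|A\|_\F^2$.
\item If $\zeta$ is standard Gaussian and $f$ is $1$-Lipschitz, then $\bP(|f(\zeta)-\E f(\zeta)|>t)\le2e^{-t^2/2}$. A $p\times N$ standard Gaussian matrix has operator norm at most $\sqrt p+\sqrt N+t$ with probability at least $1-e^{-t^2/2}$. See \cite{DS01}.
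\item If $\xi$ is centered Gaussian and $\mathcal K$ is convex and symmetric, then $\bP(\xi+x\in\mathcal K)\le\bP(\xi\in\mathcal K)$ for every $x$ \cite{And55}.
\item There is an absolute constant $c>0$ such that $\bP(Y\ge\E Y/2)\ge c$ for every nonnegative polynomial $Y$ of degree at most four in jointly Gaussian variables. This follows from the equivalence of moments of such polynomials \cite{Jan97} and the Paley--Zygmund inequality.
\end{enumerate}

\begin{thebibliography}{CDK20}\small

\bibitem[ACP20]{ACP} R.~Altmeyer, I.~Cialenco and G.~Pasemann. Parameter estimation for semilinear SPDEs from local measurements. arXiv:2004.14728.

\bibitem[And55]{And55} T.~W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. \emph{Proc. Amer. Math. Soc.}, 6:170--176, 1955.

\bibitem[BEZ94]{BEZ} P.~Borwein, T.~Erd\'elyi and J.~Zhang. M\"untz systems and orthogonal M\"untz--Legendre polynomials. \emph{Trans. Amer. Math. Soc.}, 342:523--542, 1994.

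\bibitem[BSV20]{BSV} F.~E. Benth, D.~Schroers and A.~E.~D. Veraart. A weak law of large numbers for realised covariation in a Hilbert space setting. arXiv:2011.13030.

\bibitem[CDK19]{CDK} I.~Cialenco, F.~Delgado-Vences and H.-J. Kim. Drift estimation for discretely sampled SPDEs. arXiv:1904.10884.

\bibitem[Cia18]{Cia18} I.~Cialenco. Statistical inference for SPDEs: an overview. \emph{Stat. Inference Stoch. Process.}, 21:309--329, 2018.

\bibitem[DA24]{DA24} S.~Douissi and F.~Alshahrani. Parameter estimation for fractional stochastic heat equations: Berry--Ess\'een bounds in CLTs. arXiv:2409.05416.

\bibitem[DS01]{DS01} K.~R. Davidson and S.~J. Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces, Vol.~I}, 317--366. North-Holland, 2001.

\bibitem[GL95]{GL95} R.~D. Gill and B.~Y. Levit. Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli}, 1:59--79, 1995.

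\bibitem[HR95]{HR95} M.~Huebner and B.~L. Rozovskii. On asymptotic properties of maximum likelihood estimators for parabolic stochastic PDE's. \emph{Probab. Theory Related Fields}, 103:143--163, 1995.

\bibitem[HT21]{HT21} F.~Hildebrandt and M.~Trabs. Parameter estimation for SPDEs based on discrete observations in time and space. \emph{Electron. J. Stat.}, 15:2716--2776, 2021.

\bibitem[Jan97]{Jan97} S.~Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.

\bibitem[JM14]{JM14} A.~Javanmard and A.~Montanari. Confidence intervals and hypothesis testing for high-dimensional regression. \emph{J. Mach. Learn. Res.}, 15:2869--2909, 2014.

\bibitem[Kri19]{Kri20} P.~K\v r\'\i\v z. A space-consistent version of the minimum-contrast estimator for linear stochastic evolution equations. arXiv:1901.00653.

\bibitem[PR97]{PR97} L.~Piterbarg and B.~Rozovskii. On asymptotic problems of parameter estimation in stochastic PDE's: discrete time sampling. \emph{Math. Methods Statist.}, 6:200--223, 1997.

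\bibitem[PS25]{PS25} A.~Petersson and D.~Schroers. Nonparametric inference for noise covariance kernels in parabolic SPDEs using space-time infill-asymptotics. arXiv:2508.20947.

\bibitem[SS99]{SS99} B.~S. So and D.~W. Shin. Cauchy estimators for autoregressive processes with applications to unit root tests and confidence intervals. \emph{Econometric Theory}, 15:165--176, 1999.

\bibitem[TKU24]{TKU} Y.~Tonaki, Y.~Kaino and M.~Uchida. Estimation for the damping factor of the driving process of an SPDE in two space dimensions. arXiv:2407.00953.

\bibitem[Tur84]{Tur} P.~Tur\'an. \emph{On a New Method of Analysis and Its Applications}. Wiley, 1984.

\end{thebibliography}
\end{document}
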